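\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\NN}{\mathsf{NN}}
\newcommand{\FTC}{\textsc{FTC}}
\newcommand{\FTM}{\textsc{FTM}}
\newcommand{\ropt}{r_{\mathsf{opt}}}
\newcommand{\ralg}{r_{\mathsf{alg}}}
\newcommand{\sopt}{\sigma_{\mathsf{opt}}}
\newcommand{\salg}{\sigma_{\mathsf{alg}}}

\title{Fault Tolerant Clustering, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fault-tolerant clustering, $k$ centers are chosen from a finite metric
space $P$, and every point pays the distance to its $\ell$th closest center.
The $k$-median objective is the total payment, and the $k$-center objective is
the largest one. Kumar and Raichel proved that opening the $\ell$ nearest
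neighbors of each center of a $c$-approximate ordinary clustering with
$\lfloor k/\ell\rfloor$ centers gives ratio $1+4c$ for the median objective
and $1+2c$ for the center objective. We give a short, self-contained proof of
both bounds from two pointwise inequalities, one of which comes from a
classical greedy scan. When the first step is the algorithm of Gonzalez, one
use of the pigeonhole principle gives the tight ratio $3$ for all $k$ and
$\ell$. The earlier bound was $4$ unless $\ell$ divides $k$.
\end{abstract}

\section{Introduction}

The $k$-center and $k$-median problems ask for $k$ centers that minimize,
respectively, the largest and the total distance from the input points to
their closest centers. For $k$-center, the factor $2$ is achievable, and is
optimal unless P${}={}$NP \cite{Gon85,HS85}. For $k$-median, Li and Svensson
\cite{LS13} obtained $1+\sqrt3+\varepsilon$, and Cohen-Addad et al.\
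\cite{CGLSS25} later obtained $2+\varepsilon$.

\paragraph{Fault-Tolerance.}
If up to $\ell-1$ centers can fail, a point may have to use its $\ell$th
closest center, so we charge it that distance. Khuller, Pless and Sussmann
\cite{KPS00} gave a $3$-approximation for the resulting center problem. Kumar
and Raichel \cite{KR13} reduced both fault-tolerant problems to ordinary
clustering with $m=\lfloor k/\ell\rfloor$ centers. Their main theorem turns
any $c$-approximation into a $(1+4c)$-approximation for the median objective,
and into a $(1+2c)$-approximation for the center objective. Later work treats
non-uniform requirements for a different median objective \cite{HHLLS14},
outliers \cite{IV20,CCS23}, and a Euclidean variant with freely placed
centers, which has an $O(nk/\ell)$-time $2$-approximation \cite{DLL25}.

\paragraph{Our Contribution.}
We reprove all the guarantees of \cite{KR13}, for the same algorithms, using
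only counting and the triangle inequality.

The main task is to show that some $m$ centers serve each point at no more
than twice its payment in the fault-tolerant optimum. Kumar and Raichel do
this by deleting $\ell$ optimal centers per round and recomputing all radii
with respect to the remaining ones. They must then show that every point's
ball is eventually hit, find the first round in which this happens, and check
that its radius has not changed before then. We instead fix, once, the set of
$\ell$ optimal centers used by each point, and select disjoint sets in a
single scan. None of those three steps is then needed: both the number of
selected points and their quality can be read off the selection rule. One
further inequality accounts for the added neighbors under both objectives. It
replaces a Lipschitz observation and two separate claims.

For the algorithm of Gonzalez, the analysis in \cite{KR13} takes five lemmas
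and a separate argument for $\ell\nmid k$. By looking at $m+1$ points rather
than $m$, we replace all of these by one paragraph, and the ratio for
$\ell\nmid k$ drops from $4$ to $3$.

The tools are not new. Scanning by increasing radius is Plesn\'{\i}k's rule
for priority $k$-center \cite{Ple87}. It also constructs the density nets of
Chan, Dinitz and Gupta \cite{CDG06} and the fair centers of Jung, Kannan and
Lutz \cite{JKL20}; see \cite{BCCN21} for these connections. Selecting clients
with disjoint sets of facilities is familiar from LP rounding for facility
location \cite{STA97,CS03}. Adapting the density-net argument to the outline
of \cite{KR13} would give a proof of the median bound close to ours. We have
not seen that proof in print, and our saving over it is small: disjointness
holds by definition here, and no Lipschitz lemma is needed. The extra point is
Gonzalez's own device \cite{Gon85}, and counting $\ell$ optimal centers per
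well-separated point occurs in \cite{KPS00,KR13,CCS23}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the problems, and Section~\ref{sec:algos}
recalls the algorithms. Section~\ref{sec:results} contains the proofs,
followed by two lower-bound examples. Section~\ref{sec:concl} lists open
questions.

\section{Preliminaries}\label{sec:prelim}

Let $P$ be a set of $n$ points with metric $d$. For $p\in P$ and
$S\subseteq P$, write $d(p,S)=\min_{s\in S}d(p,s)$. If $|S|\ge\ell$, let
$\NN_\ell(p,S)$ consist of the $\ell$ points of $S$ closest to $p$. Ties are
broken in any fixed way, and $p$ itself counts if it lies in $S$. Let
$d_\ell(p,S)$ be the distance from $p$ to the farthest of these points. Thus
$d_\ell(p,S)\le x$ exactly when at least $\ell$ points of $S$ lie within
distance $x$ of $p$.

\subsection{Problem Definitions}

Throughout, $1\le\ell\le k\le n$ are integers and $m=\lfloor k/\ell\rfloor$.

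\begin{problem}[Fault-tolerant $k$-center]
In $\FTC(P,k,\ell)$, minimize $\max_{p\in P}d_\ell(p,C)$ over all
$C\subseteq P$ with $|C|=k$. The minimum is denoted $\ropt$.
\end{problem}

\begin{problem}[Fault-tolerant $k$-median]
In $\FTM(P,k,\ell)$, minimize $\sum_{p\in P}d_\ell(p,C)$ over all
$C\subseteq P$ with $|C|=k$. The minimum is denoted $\sopt$.
\end{problem}

The ordinary $m$-center and $m$-median problems are $\FTC(P,m,1)$ and
$\FTM(P,m,1)$. Extra centers never raise a cost. Hence a $c$-approximate
solution to either one costs at most $c$ times as much as any nonempty set of
\emph{at most} $m$ points of $P$.

\section{Algorithms}\label{sec:algos}

\subsection{Fault-tolerant algorithms}

The algorithms of \cite{KR13} first call a subroutine for ordinary $m$-center
or $m$-median, which returns a set $Q\subseteq P$ of $m$ centers. They then
open $\NN_\ell(q,P)$ for every $q\in Q$. This uses at most $m\ell\le k$
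points, and arbitrary points of $P$ are added until there are $k$. We call the
resulting set $C$ a \emph{reinforcement} of $Q$. Its fault-tolerant center and
median costs are denoted $\ralg$ and $\salg$.

\subsection{The algorithm of Gonzalez}

This $m$-center subroutine \cite{Gon85} starts from any $q_1\in P$. For
$j=2,\dots,m$, it chooses a point $q_j\in P$ farthest from
$Q_{j-1}=\{q_1,\dots,q_{j-1}\}$. It returns $Q=Q_m$.

\section{Results and Analysis}\label{sec:results}

Let $C^*$ be an optimal solution of the fault-tolerant problem under
discussion. For $p\in P$, put
\[
  N(p)=\NN_\ell(p,C^*)\qquad\text{and}\qquad r(p)=d_\ell(p,C^*).
\]
So $N(p)$ consists of $\ell$ of the $k$ optimal centers, all within distance
$r(p)$ of $p$.

\subsection{Analysis for fault-tolerant $k$-median}

\begin{theorem}[Kumar and Raichel]\label{thm:median}
Every reinforcement of a $c$-approximate $m$-median solution is a
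$(1+4c)$-approximate solution to $\FTM(P,k,\ell)$.
\end{theorem}

The polynomial-time $(1+\sqrt3+\varepsilon)$-approximation for $m$-median
\cite{LS13} then gives the corollary stated in \cite{KR13}, since
$5+4\sqrt3<12$.

\begin{corollary}
$\FTM(P,k,\ell)$ can be approximated within a factor of $12$ in polynomial
time.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Scan $P$ in order of nondecreasing $r$, and keep $p$ if $N(p)$ is disjoint
from $N(s)$ for every $s$ kept so far. The set $S$ of kept points has size at
most $m$, since it indexes disjoint $\ell$-subsets of the $k$-set $C^*$. For
every $p\in P$, the rule provides an $s\in S$, possibly $p$ itself, such that
$r(s)\le r(p)$ and $N(s)$ meets $N(p)$. Going through a common center gives
\begin{equation}\label{eq:scan}
  d(p,S)\le r(p)+r(s)\le 2r(p).
\end{equation}

Next, let $C$ be a reinforcement of the given solution $Q$, and let $q\in Q$
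and $a\in P$. The $\ell$ points of $N(a)$ lie within $d(q,a)+r(a)$ of $q$.
Hence so do the $\ell$ points of $P$ closest to $q$, and these belong to $C$.
Therefore, for every $p\in P$,
\begin{equation}\label{eq:walk}
  d_\ell(p,C)\le d(p,q)+d(q,a)+r(a).
\end{equation}

Take $a=p$, let $q$ be the point of $Q$ closest to $p$, and sum over $p$.
Comparing $Q$ with $S$ and then using \eqref{eq:scan}, we get
\[
  \salg\le\sopt+2\sum_{p\in P}d(p,Q)
       \le\sopt+2c\sum_{p\in P}d(p,S)
       \le(1+4c)\,\sopt.\qedhere
\]
\end{proof}

\subsection{Analysis for fault-tolerant $k$-center}

The derivations of \eqref{eq:scan} and \eqref{eq:walk} do not involve the
objective. They are valid for any $k$-set $C^*\subseteq P$ and any $m$-set
$Q\subseteq P$, so they apply here as well.

\begin{theorem}[Kumar and Raichel]\label{thm:center}
Every reinforcement of a $c$-approximate $m$-center solution is a
$(1+2c)$-approximate solution to $\FTC(P,k,\ell)$.
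\end{theorem}

\begin{proof}
In \eqref{eq:walk}, let $q$ be the point of $Q$ closest to $p$, and now take
$a=q$. As $r(q)\le\ropt$,
\begin{equation}\label{eq:center}
  \ralg\le\ropt+\max_{p\in P}d(p,Q).
\end{equation}
The last term is at most $c\max_{p\in P}d(p,S)$, which is at most
$2c\,\ropt$ by \eqref{eq:scan}.
\end{proof}

\subsubsection{A tighter analysis for the algorithm of Gonzalez}

\begin{theorem}\label{thm:gonzalez}
If $Q$ is computed by the algorithm of Gonzalez, then every reinforcement of
$Q$ is a $3$-approximate solution to $\FTC(P,k,\ell)$, whether or not $\ell$
divides $k$.
\end{theorem}

\begin{proof}
Let $q_{m+1}\in P$ be farthest from $Q$, and put $R=d(q_{m+1},Q)$. For
$1\le i<j\le m+1$, the choice of $q_j$ gives
\[
  d(q_i,q_j)\ge d(q_j,Q_{j-1})\ge d(q_{m+1},Q_{j-1})\ge R.
\]
Since $(m+1)\ell>k$, there are $i<j$ such that $N(q_i)$ and $N(q_j)$ share a
center. Hence $R\le d(q_i,q_j)\le 2\ropt$. Inequality \eqref{eq:center},
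which holds for any $Q$, now gives $\ralg\le3\ropt$.
\end{proof}

\subsection{Lower bounds}

The proofs are complete. Two examples show that they lose little.

\paragraph{The ratio $3$ in Theorem~\ref{thm:gonzalez} is tight.}
Let $k=4$, $\ell=2$ and $0<\varepsilon<1/2$. On the real line, take
\[
  P=\{-1,\,-\varepsilon,\,0,\,1+\varepsilon,\,2,\,3,\,3+\varepsilon,\,4\}.
\]
Started at $1+\varepsilon$, the algorithm of Gonzalez returns
$Q=\{1+\varepsilon,4\}$. Then $C=\{1+\varepsilon,2,3+\varepsilon,4\}$, and the
point $-1$ pays $3$. The centers $\{-\varepsilon,0,3,3+\varepsilon\}$ show
that $\ropt\le1+2\varepsilon$.

\paragraph{The ratio in Theorem~\ref{thm:median} cannot be lowered below $4c$.}
Fix $c\ge1$, $\ell\ge2$ and $k=2\ell-1$, so that $m=1$. Fix also
$1<D<c(2-1/k)$ and $0<\varepsilon<1$. Start with a set $X$ of $k$ vertices.
For each $\ell$-subset of $X$, add the same number of \emph{clients}, each
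joined to the vertices of that subset by unit edges. Let $t$ be the total
number of clients. Join a new vertex $q$ to all clients by edges of length
$D$, and to $k-1$ new leaves by edges of length $D-\varepsilon$. Let $P$ be
the vertex set with the shortest-path metric, and let $t\to\infty$.

Any two $\ell$-subsets of $X$ meet. So distinct clients are at distance $2$,
and a vertex of $X$ is at distance $1$ from an $\ell/k$ fraction of the
clients and at distance $3$ from the rest. As a single median, a client
therefore costs at least $2(t-1)$, a vertex of $X$ at least $(2-1/k)t$, and a
leaf at least $(2D-\varepsilon)t$. The vertex $q$ costs $Dt+O(1)$, so $\{q\}$
is $c$-approximate for large $t$. One of its reinforcements consists of $q$
and the leaves, and charges every client $2D-\varepsilon$. The solution $X$
shows that $\sopt\le t+O(1)$. Finally, $2D-\varepsilon$ can be made
arbitrarily close to $4c$ by the choice of $\ell$, $D$ and $\varepsilon$.

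\section{Conclusions}\label{sec:concl}

The reduction of Kumar and Raichel follows from inequalities \eqref{eq:scan}
and \eqref{eq:walk}. Both hold point by point, so the last line of the proof
of Theorem~\ref{thm:median} also gives the ratio $1+4c$ for any monotone norm
of the payments, provided $Q$ is $c$-approximate for that norm. Two questions
remain.
\begin{itemize}
\item For the median objective, the worst-case ratio of reinforcement lies
  between $4c$ and $1+4c$. What is its exact value?
\item Kumar and Raichel asked whether their center algorithm, or its analysis,
  can be improved to ratio $2$. Our first example rules out a better analysis
  when the starting point is arbitrary. Can a different rule for adding
  centers to $Q$ achieve a ratio below $3$?
\end{itemize}

\end{document}
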